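# A Sharp Identification Threshold for Multiple-Subject Structural VAR Models with Randomly Placed Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed contemporaneous effects are of central interest in intensive longitudinal research, but an unrestricted Gaussian vector autoregression (VAR) does not identify them. We show that the multi-VAR decomposition into common and unique paths can identify them when the position of no path is known and feedback is allowed. Fix the number of subjects $K$ and the lag order $p\ge1$. Place common and unique paths independently with fixed probabilities $\pi\in(0,1]$ and $\theta\in(0,1)$, let the number of variables grow, and put $\nu=\theta+\pi(1-\theta^K)/K$. Suppose the shocks are uncorrelated. If $\nu<(2p+1)/(2p+2)$, then with probability tending to one, and for almost all parameter values, the true model is the only sparsest representation of the data distribution, up to the order and scale of its equations. If the reverse strict inequality holds, identification fails even when the positions are known. With arbitrarily correlated shocks the threshold is $p/(p+1)$. We also give a checkable sufficient condition for any fixed pattern, and a combinatorial estimator that is consistent under it for almost all stable parameter values.

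## Introduction

Fisher, Kim, Fredrickson and Pipiras (2022) proposed the multi-VAR framework for time series collected from several individuals. Each person's transition matrix is the sum of a common matrix and a sparse matrix of unique effects. They named its extension to structural VAR (SVAR) models as a next step, partly to allow comparison with Group Iterative Multiple Model Estimation (GIMME; Gates & Molenaar, 2012). That extension raises two questions. First, does the assumption that people share some unknown part of their dynamics determine the structural equations? Second, how different can people be before it stops doing so?

### Contemporaneous Effects in Psychology

When emotions are recorded once a day, much of their mutual influence takes place within a measurement interval. An SVAR represents this influence by directed paths between simultaneous measurements. Many such models imply the same distribution, and the resulting multiple solutions are a recognized difficulty for GIMME (Beltz & Molenaar, 2016). This problem differs from that of splitting known transition matrices into common and unique parts (Ollier & Viallon, 2017; Kim, Fisher & Pipiras, 2025). Here the individual matrices themselves are undetermined.

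### Identification of Structural Models

Classical theory assumes that the restrictions are known. Counting them gives a necessary order condition, and rank conditions give local or global identification (Rothenberg, 1971; Rubio-Ramírez, Waggoner & Zha, 2010). Known equalities across regimes can serve the same purpose (Magnusson & Mavroeidis, 2014; Bacchiocchi & Kitagawa, 2024).

Other approaches use non-Gaussian shocks (Hyvärinen et al., 2010), changing variances with unchanged coefficients (Rigobon, 2003; Rothenhäusler et al., 2015), or acyclic systems in which some equations stay unchanged between environments (Perry, von Kügelgen & Schölkopf, 2022).

The closest work selects a sparsest model. For Gaussian directed graphs this generally yields an equivalence class (Raskutti & Uhler, 2018; Ghassami et al., 2020). Ng et al. (2023) obtain uniqueness for sparse mixing matrices under assumptions that include a triangular structure. Reale et al. (2026) use lag exclusions to orient acyclic SVARs up to an equivalence class. Seyedi HasanAbadi et al. (2026) allow cycles, assume equal shock variances, and search the equivalent models for a sparse one. Kang et al. (2016) treat unknown exclusions in a single instrumental-variable equation.

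### Foundations of the Proposed Approach

Our main result is that, for large randomly placed patterns and almost all parameter values, counting parameters locates the boundary of identification. Not knowing the restrictions does not move this boundary. The result allows Gaussian shocks, feedback, a common network with no zeros, and differences between every two subjects in every equation. We know of no earlier sharp threshold of this kind, even for one subject.

The proof borrows two ideas. From rigidity theory we take the comparison of tangent spaces at generic points (Connelly, 2005) and the principle that redundant local uniqueness can imply global uniqueness (Tanigawa, 2015). From coding theory we take the argument by which Kudekar et al. (2017) showed that highly symmetric codes tolerate the largest possible rate of random erasures.

## Identifying Structural Vector Autoregressive Models

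### Unrestricted SVAR Models

Subject $k=1,\dots,K$ provides a $d$-variate series satisfying
$$
A_kX^{(k)}_t=\Phi_{k,1}X^{(k)}_{t-1}+\dots+\Phi_{k,p}X^{(k)}_{t-p}+\varepsilon^{(k)}_t,\qquad \varepsilon_t^{(k)}\overset{\text{iid}}{\sim}\mathcal N(0,D_k),
$$
where $p\ge1$, $A_k$ is invertible and $D_k$ is positive definite. Put $m=(p+1)d$ and
$$
B_k=[A_k,-\Phi_{k,1},\dots,-\Phi_{k,p}]\in\mathbb R^{d\times m}.
$$
We write $B=(B_k)_k$ and $D=(D_k)_k$, and multiply such tuples subject by subject.

The researcher specifies a linear space $\mathcal E$ containing $D$.

- For *uncorrelated shocks*, $\mathcal E$ consists either of all tuples of diagonal matrices, or of those with $D_1=\dots=D_K$. Our results hold for both choices.
- For *correlated shocks*, $\mathcal E$ consists of all tuples of symmetric matrices. This allows serially independent omitted causes.

For stable models, the distribution of the series determines, and is determined by, the reduced form
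$$
f(B,D)=\big(A_k^{-1}B_k,\;A_k^{-1}D_k(A_k^{-1})'\big)_k .
$$
Two models with covariances in $\mathcal E$ are *equivalent* if they have the same reduced form. This happens exactly when
$$
\tilde B_k=R_kB_k,\qquad \tilde D_k=R_kD_kR_k' \tag{1}
$$
for invertible matrices $R_k$.

### The Structural multi-VAR Approach

We apply the decomposition of Fisher et al. (2022) to the structural coefficients and count its nonzero entries:
$$
s(B)=\min\Big\{\|\mu\|_0+\sum_{k=1}^K\|\Delta_k\|_0:\ B_k=\mu+\Delta_k\text{ for all }k\Big\}.
$$
A matrix is *monomial* if it has exactly one nonzero entry in each row and column. Applying the same monomial matrix to all subjects reorders and rescales the equations and leaves $s(B)$ unchanged.

**Definition.** A model $(B,D)$ is *identified by sparsity* if, in every equivalent model with $s(\tilde B)\le s(B)$, the matrices $R_k$ are equal and monomial.

The competing models may have any pattern of paths. Identification by sparsity determines every subject's structural shocks and impulse responses up to a common labeling and scale.

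To draw arrows between variables, one must also assign each equation to a variable. The cycle condition of Rothenhäusler et al. (2015) suffices. Scale the true $A_k$ to have unit diagonal, and suppose that the coefficients around every directed cycle of $A_1$ have a product below one in absolute value. Decomposing permutations into cycles shows that the true row order is then the only one maximizing $\prod_i|A_{1,ii}|$. All directed paths are then determined.

A *pattern* $P$ specifies, for each cell $(i,l)$, whether a common path is present and which set $U_{il}$ of subjects has a unique path. Let $u_1,\dots,u_K$ be the unit vectors of $\mathbb R^K$ and let $\mathbf 1$ be their sum. Let $V_{il}$ be the span of $\{u_k:k\in U_{il}\}$, together with $\mathbf 1$ if the common path is present. Define
$$
\mathcal V_P=\{B:(B_{k,il})_k\in V_{il}\text{ for every cell }(i,l)\}.
$$
Then $s(B)$ is the smallest dimension of a space $\mathcal V_P$ containing $B$.

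Call a cell *shared* if $V_{il}=\operatorname{span}(\mathbf 1)$. In the true pattern the diagonal cells $(i,i)$ are always shared, which permits the usual unit-diagonal normalization.

Let $\Theta_P$ be the open set of $(B,D)\in\mathcal V_P\times\mathcal E$ with all $A_k$ invertible and all $D_k$ positive definite. "Almost every" refers to Lebesgue measure on $\Theta_P$. For a true pattern, the stable models form a nonempty open subset.

### The Identification Threshold

In a *random pattern*, each off-diagonal cell has a common path with probability $\pi\in(0,1]$. Each subject has a unique path in that cell with probability $\theta\in(0,1)$. All these choices are independent. The expected number of free coefficients per subject and off-diagonal cell is
$$
\nu=\frac{\mathbb E\dim V_{il}}K=\theta+\frac{\pi(1-\theta^K)}K .
$$
Set
$$
\nu^*=\frac{2p+1}{2p+2}\ \text{ for uncorrelated shocks},\qquad \nu^*=\frac p{p+1}\ \text{ for correlated shocks}.
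$$

**Theorem 1.** *Fix $K\ge1$, $p\ge1$, $\pi$ and $\theta$. Each of the following holds with probability tending to one as $d\to\infty$.*

*(a) If $\nu<\nu^*$, almost every model in $\Theta_P$ is identified by sparsity.*

*(b) If $\nu>\nu^*$, almost every model in $\Theta_P$ lies on a manifold of equivalent models in $\Theta_P$ of dimension at least $cd^2$, for a constant $c>0$. It is also equivalent to a strictly sparser model.*

*(c) Suppose that $\theta+(1-\theta^K)/K<\nu^*$ and that only the unique paths are placed at random. Then the conclusion of (a) holds simultaneously for all placements of the common paths that leave a shared off-diagonal cell in every row.*

Part (c) covers structured common networks, whether sparse or dense, acyclic or cyclic.

### A Criterion for a Given Pattern

An infinitesimal version of (1) changes $B$ by $HB$, where $H=(H_k)_k$ belongs to
$$
\mathcal H(D)=\{H:HD+DH'\in\mathcal E\}.
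$$
This change respects cell $(i,l)$ if
$$
\big((H_kB_k)_{il}\big)_k\in V_{il}. \tag{2}
$$
Call $H$ *trivial* if $H_1=\dots=H_K$ is diagonal. Trivial tuples satisfy (2) whenever $B\in\mathcal V_P$. We use two conditions.

- **Redundant rank condition.** For every column $l_0$ there are $B\in\mathcal V_P$ and a positive definite $D\in\mathcal E$ such that only trivial $H\in\mathcal H(D)$ satisfy (2) in all columns other than $l_0$.
- **Separation condition.** For every subject $k$ and rows $i\ne j$, some column $l$ has $u_k\in V_{il}$ and $u_k\notin V_{jl}$.

The first condition can be checked by $m$ rank computations at a randomly drawn parameter. The second is read from the pattern.

**Theorem 2.** *If a pattern with shared diagonal cells satisfies both conditions, almost every model in $\Theta_P$ is identified by sparsity.*

## Estimation

Let $\hat f$ be the reduced form estimated by least squares from $N$ observations per subject. Consider the criterion
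$$
\|f(B,D)-\hat f\|_2^2+\lambda_Ns(B) \tag{3}
$$
over all models with $D\in\mathcal E$. Let $(\hat B,\hat D)$ come within $1/N$ of its infimum.

**Theorem 3.** *Fix $d$, $K$, $p$ and a pattern satisfying the hypotheses of Theorem 2. Let $\lambda_N\to0$ and $N\lambda_N\to\infty$. For almost every stable $(B,D)\in\Theta_P$, the following hold after one reordering and rescaling of the estimated equations, common to all subjects.*

*(a) With probability tending to one, $\hat B$ has the same zeros and the same between-subject equalities in each cell as $B$.*

*(b) $(\hat B,\hat D)-(B,D)=O_P(N^{-1/2})$.*

Parts (a) and (c) of Theorem 1 are proved by verifying the hypotheses of Theorem 2, so Theorem 3 applies to those patterns.

## An Illustrative Example

Take $p=1$ and $\pi=1$, so that the true model has no zero restrictions. The table gives the critical probability $\theta$ of a unique path, obtained by solving $\nu=\nu^*$.

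| Number of subjects | 2 | 3 | 5 | 10 | 16 |
|---|---|---|---|---|---|
| Uncorrelated shocks | .29 | .45 | .56 | .65 | .69 |
| Correlated shocks | 0 | .17 | .30 | .40 | .44 |

With ten subjects and uncorrelated shocks, a large system is generically identified even if each person departs from the common value on 60% of all paths.

Theorem 2 also applies to small systems. Let $d,K\ge2$ and let the shocks be uncorrelated. Suppose all cells are shared except the autoregressive cells $(i,d+i)$, which are unique for everyone. Separation holds with $l=d+i$.

For the rank condition take $D_k=I$ and $B_k=[I,\,F+kI,\,0]$, where $F$ is a matrix of ones. Each $H_k$ is then a skew-symmetric matrix plus a diagonal one. For $k\ge2$, the contemporaneous columns force $H_k-H_1$ to vanish outside column $l_0$. Hence $H_k-H_1=t_ke_{l_0}e_{l_0}'$ if $l_0\le d$, and $H_k=H_1$ otherwise. The first lag block forces the off-diagonal entries of
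$$
(H_k-H_1)(F+kI)+(k-1)H_1
$$
to vanish, apart from a possibly omitted column. The off-diagonal entries of $H_1$ are thus confined to one row or one column, and skew-symmetry makes them zero. Then $t_k=0$ as well.

Two people who differ only in their inertia therefore identify almost every fully connected model, without the researcher knowing where they differ. If their variances are equal, the difference in inertia is essential: without it, every common rotation of the standardized equations would preserve the pattern.

## Discussion

The split into common and unique paths was introduced to improve estimation and forecasting. Our results show that it can also determine structural equations that no single unrestricted Gaussian series determines. For large random patterns this remains true until the number of free parameters approaches the dimension of the reduced form.

Several limitations remain. The results exclude a null set of parameters and rely on exact zeros and exact equalities between subjects. Theorem 1 gives no useful rate in $d$, so Theorem 2 is the appropriate tool for small systems. The cases $\nu=\nu^*$ and $p=0$ are not covered. Finally, minimizing (3) is a combinatorial problem. We do not prove that an $\ell_1$ penalty, or any polynomial-time method, reaches the threshold.

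## Appendix

We use the following standard facts about semialgebraic sets (Bochnak, Coste & Roy, 1998).

- They are closed under projection, and taking closures preserves their dimension. They are null exactly when they have empty interior.
- A semialgebraic family of nonempty sets, indexed by an open set, has a semialgebraic selection that is $C^1$ on a dense open subset.
- The image of a smooth semialgebraic map on an open set has dimension equal to the maximal rank of its derivative.
- A set of dimension $n$ is locally an $n$-dimensional manifold outside a semialgebraic subset of smaller dimension.

We also use repeatedly that a matrix has at least the rank of its limit when it is close enough to that limit. Matrices are called *generic* when their entries are algebraically independent.

**Proof of Theorem 2.** Consider a variation $(\dot B,\dot D)$ with $\dot D$ symmetric, and put $H=\dot AA^{-1}$. The derivative of $f$ is
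$$
\big(A^{-1}(\dot B-HB),\ A^{-1}(\dot D-HD-DH')(A^{-1})'\big).
$$
Its kernel is therefore
$$
\{(HB,\ HD+DH'):H\text{ arbitrary}\}. \tag{4}
$$

For uncorrelated shocks, $\mathcal H(D)$ consists of the tuples $\Omega_kD_k^{-1}+\Lambda_k$ with $\Omega_k$ skew-symmetric and $\Lambda_k$ diagonal. The $\Lambda_k$ must be equal when variances are common. For correlated shocks $\mathcal H(D)$ contains all tuples. In each case (2) is a linear system whose coefficients are rational in $(B,D)$. So the conclusion of the rank condition holds for all $l_0$ at every point outside a proper algebraic subset. Call such points *regular*.

Put $s=\dim\mathcal V_P$ and $n=s+\dim\mathcal E-d$. By (4), the restriction of $f$ to $\Theta_P$ has rank $n$ at regular points. For any pattern $\tilde P$, trivial tuples give a $d$-dimensional subspace of the kernel, so
$$
\operatorname{rank}\big(df|_{\Theta_{\tilde P}}\big)\le\dim\mathcal V_{\tilde P}+\dim\mathcal E-d. \tag{5}
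$$

Suppose that the theorem fails. There are finitely many patterns, so there are a pattern $\tilde P$ with $\dim\mathcal V_{\tilde P}\le s$, an open set of regular points, and a $C^1$ map $\varphi$ from this set to $\Theta_{\tilde P}$ such that $f\circ\varphi=f$. Moreover, the associated $R_k$ are nowhere equal and monomial.

Fix a point $(B,D)$ of this set, with image $(\tilde B,\tilde D)$. By the chain rule, the range of $df|_{\Theta_P}$ at $(B,D)$ is contained in the range of $df|_{\Theta_{\tilde P}}$ at $(\tilde B,\tilde D)$. By (5), the ranges coincide and $\dim\mathcal V_{\tilde P}=s$.

Let $E\in\mathcal V_{\tilde P}$ be supported in one column $l_0$. Since $f$ is invariant under (1), its derivative at $(\tilde B,\tilde D)$ along $(E,0)$ equals its derivative at $(B,D)$ along $(R^{-1}E,0)$. Equality of the ranges and (4) give
$$
R^{-1}E=\dot B+HB,\qquad 0=\dot D+HD+DH'
$$
for some $H$, some $\dot B\in\mathcal V_P$ and some $\dot D\in\mathcal E$. Thus $H\in\mathcal H(D)$, and $H$ satisfies (2) outside column $l_0$. By regularity $H$ is trivial, and so $R^{-1}E\in\mathcal V_P$. Such $E$ span $\mathcal V_{\tilde P}$, and the dimensions agree. Hence
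$$
\mathcal V_P=R^{-1}\mathcal V_{\tilde P}. \tag{6}
$$

The space $\mathcal V_{\tilde P}$ is preserved by deleting all rows but row $a$. By (6), $\mathcal V_P$ is preserved by $\Pi_a=(R_k^{-1}e_ae_a'R_k)_k$.

Fix $k$ and $a$, and choose $i$ with $R_{k,ai}\ne0$. For $j\ne i$, take $l$ from the separation condition. The tuple equal to $e_ie_l'$ for subject $k$ and zero otherwise lies in $\mathcal V_P$. Its image under $\Pi_a$ has the value $R_{k,ai}(R_k^{-1})_{ja}u_k$ in cell $(j,l)$. Since $u_k\notin V_{jl}$, we get $(R_k^{-1})_{ja}=0$. Each column of $R_k^{-1}$ thus has one nonzero entry, and $R_k$ is monomial.

Finally, fix $j$ and write $R_ke_j=r_ke_{a_k}$. The tuple equal to $e_je_j'$ for all subjects lies in $\mathcal V_P$. Its image under $\Pi_{a_1}$ has the value $(1_{\{a_k=a_1\}})_k$ in the shared cell $(j,j)$. So all $a_k$ are equal. By (6), the space of cell $(a_1,j)$ in $\tilde P$ is spanned by $(r_k)_k$, which has no zero entry. A one-dimensional cell space with this property is $\operatorname{span}(\mathbf 1)$, so all $r_k$ are equal. Thus $R_1=\dots=R_K$, a contradiction. ∎

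**Decoupling the subjects.** Let $y_k=(H_kB_k)_{il}$. If cell $(i,l)$ has no common path, (2) says that $y_k=0$ for all $k\notin U_{il}$. If it has one, (2) says that these $y_k$ are equal.

In each column give the subjects distinct priorities $1,\dots,K$. Multiply the unique coefficients of the subject with priority $r$ by $z^r$. Write each equality as $y_k=y_{k_0}$, where $k_0$ has the lowest priority outside $U_{il}$. Divide each equation by the power of $z$ belonging to subject $k$, and let $z\to\infty$.

In the limit each equation involves only one subject and only that subject's unique coefficients. In a random pattern, the subject with priority $r$ receives an equation with probability
$$
x_r=(1-\theta)(1-\pi\theta^{r-1}),
$$
independently across off-diagonal cells. Note that
$$
\bar x:=\frac1K\sum_{r=1}^Kx_r=1-\nu,\qquad \mathbb P(u_k\notin V_{il})=x_K\ge\bar x. \tag{7}
$$
For large $z$, the original system has at least the rank of this decoupled system.

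**Random equations in a block.** The next proof follows the method of Kudekar et al. (2017).

**Lemma 1.** *Let $C$ and $\bar C$ be jointly generic $L\times M$ matrices, where $L\le M=O(L)$. Consider the $2LM$ linear forms $(WC)_{il}$ and $(W'\bar C)_{il}$ in $W\in\mathbb R^{L\times L}$. Retain each independently with probability $x$. If $2xM\ge L$, the expected rank of the retained forms is $L^2-o(L^2)$ as $L\to\infty$.*

*Proof.* By genericity, the rank of a set of forms is unchanged by permuting the index $i$ or the index $l$ within either family. It is also unchanged by exchanging the two families. These operations act transitively on the forms. Those fixing one form have orbits of size at least $L-1$ on the remaining forms.

Let $h(x)$ be the probability that a given form is spanned by the other retained forms, and let $\rho(x)$ be the expected rank. Differentiating with respect to each retention probability gives
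$$
\rho'(x)=2LM\,(1-h(x)),\qquad\rho(0)=0,\qquad\rho(1)=L^2. \tag{8}
$$

The event defining $h$ is increasing. Let $I_e$ be the probability that switching the retention of form $e$ changes this event. Russo's formula gives $h'=\sum_eI_e$. For any increasing event, Talagrand (1994, Corollary 1.2) gives
$$
h'\ge c\,h(1-h)\log(1/\max_eI_e)
$$
with an absolute constant $c>0$. The orbit sizes imply $\max_eI_e\le h'/(L-1)$. Considering separately $h'\le\sqrt L$ and $h'>\sqrt L$, we obtain $h'\ge c'h(1-h)\log L$ for large $L$. Therefore $\int_0^1h(1-h)\,dx\to0$.

Since $h$ is nondecreasing, there is $x_0\in[0,1]$ with $h\le1/2$ to its left and $h\ge1/2$ to its right. Then
$$
\int_0^1|h-1_{\{x>x_0\}}|\,dx\le2\int_0^1h(1-h)\,dx\to0.
$$
By (8), $\rho(x)=2LM\min(x,x_0)+o(L^2)$ uniformly in $x$. Taking $x=1$ gives $x_0=L/(2M)+o(1)$, and the claim follows. ∎

**Lemma 2.** *Suppose $(p+1)\bar x>1/2$. There is $\delta\in(0,1)$ with the following property. Let $M$ be the largest multiple of $K$ not exceeding $(p+1-\delta)L$. Let $C_k,\bar C_k$ be jointly generic $L\times M$ matrices, and let $V_{il},\bar V_{il}$ be independent random cell spaces. Then the solutions $(W_k)_k$ of*
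$$
\big((W_kC_k)_{il}\big)_k\in V_{il},\qquad\big((W_k'\bar C_k)_{il}\big)_k\in\bar V_{il}\qquad(i\le L,\ l\le M) \tag{9}
$$
*form a space of expected dimension $o(L^2)$.*

*Proof.* The sequence $x_r$ is nonnegative, increasing and strictly concave. Thus $\bar x\ge x_K/2$. Since $\bar x>0$, equality holds only if $K=2$ and $\pi=1$. Outside that case we can use $p\ge1$ to choose $\delta$ such that
$$
(p+1-2\delta)\bar x>\max(1/2,\ x_K). \tag{10}
$$

Decouple the subjects, giving each subject each priority in $M/K$ columns of each family. For one subject we obtain the forms of Lemma 1, retained with a probability $x_r$ that depends on the column.

The expected rank is concave in the retention probability of any one column. Indeed, its second derivative is a sum of expected second differences of rank, and these are nonpositive by submodularity. We may therefore replace $x_r$ by $x_K$ with probability $x_r/x_K$, and by zero otherwise, without increasing the expected rank. Do this independently for every column.

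With probability tending to one, each family keeps at least
$$
M'=\lfloor(p+1-2\delta)L\bar x/x_K\rfloor
$$
columns with retention probability $x_K$. By (10), $M'\ge L$ and $2x_KM'\ge L$ for large $L$. Lemma 1 gives expected rank $L^2-o(L^2)$ for each subject, as required.

If $K=2$ and $\pi=1$, then $x_2=2\bar x$. Choose $\delta$ with $(p+1-\delta)x_2>1$. Give subject 1 the higher priority throughout the first family and subject 2 throughout the second. Each row of $W_1$ and each column of $W_2$ then receives at least $L$ equations with probability tending to one. Any $L$ columns of a generic matrix are independent, so that row or column vanishes. ∎

**Removing all rotations.** Call $B$ a *test point* if each $A_k$ has unit diagonal and every other nonzero entry $B_{k,il}$ has $k\in U_{il}$. A test point lies in $\mathcal V_P$ wherever the off-diagonal common paths are placed.

**Proposition 1.** *Let $\nu<\nu^*$ and $D_k=I$ for all $k$. With probability tending to one, the following holds for all columns $l_0,l_1$, where (2) is imposed only outside these columns.*

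*(i) For uncorrelated shocks, there is a test point at which every solution $H\in\mathcal H(D)$ consists of diagonal matrices.*

*(ii) For correlated shocks and each row $i$, there is a test point at which every solution has $H_{k,ij}=0$ for all $k$ and all $j\ne i$.*

*Proof of (i).* It suffices to treat $H_k=\Omega_k+\Lambda_k$ with $\Omega_k$ skew-symmetric and $\Lambda_k$ any diagonal matrix. By (7), Lemma 2 applies. Take $\delta$ from that lemma and put $q=\theta x_K>0$. Choose $\epsilon\in(0,1)$ with
$$
\sqrt{(K+3)\epsilon}<\frac{q^2\delta}{16\sqrt K}. \tag{11}
$$
Then fix $L$ so large that the expected dimension in Lemma 2 is at most $\epsilon L^2$. Reserve $\lfloor\delta d\rfloor$ lag columns.

*Step 1: The unreserved columns leave few solutions.* A *tiling* consists of $b=\lfloor(1-\epsilon)d/L\rfloor$ disjoint sets $I_a$ of $L$ rows and $b$ disjoint sets $J_a$ of $M$ unreserved columns. Call a block *free* if it contains no diagonal cell and all subjects have unique paths in all its cells.

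Any rectangle with $\lfloor\epsilon d\rfloor$ rows and columns contains on the order of $d^2$ disjoint $L\times M$ blocks that avoid the diagonal. It therefore contains a free block except with probability $e^{-cd^2}$. There are $e^{O(d)}$ such rectangles. With probability tending to one, a greedy choice thus yields a tiling in which every $I_a\times J_a$ is free.

For any fixed tiling and $a<a'$, the cells in $I_a\times J_{a'}$ and $I_{a'}\times J_a$ define a system (9). At most $d$ pairs contain a diagonal cell. For the other pairs, the generic solution dimensions are independent, bounded by $KL^2$, and have mean at most $\epsilon L^2$. By Hoeffding's inequality, the sum over all pairs is at most $2\epsilon d^2$ except with probability $e^{-cd^2}$. There are only $e^{O(d\log d)}$ tilings, so with probability tending to one this bound holds for all of them.

Take a tiling with free blocks. Let $B_k^\circ$ have generic blocks $C_{k,a}$ on $I_a\times J_a$ and zeros elsewhere. If $W_k$ is the $(I_a,I_{a'})$ block of $\Omega_k$, then $H_kB_k^\circ$ equals $W_kC_{k,a'}$ on $I_a\times J_{a'}$ and $-W_k'C_{k,a}$ on $I_{a'}\times J_a$. Thus $(W_k)_k$ must solve the corresponding system (9).

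The unknowns outside these blocks number at most $K\epsilon d^2+O(d)$. So the solution space at $B^\circ$ has dimension at most $(K+2)\epsilon d^2+O(d)$. The same bound holds at $[I,0]+zB^\circ$ for large $z$. Fix the unreserved columns at these values. Omitting columns $l_0,l_1$ adds at most $2Kd$ dimensions, leaving at most $(K+3)\epsilon d^2$ for large $d$.

*Step 2: The reserved columns remove the rest.* Fix $l_0,l_1$. Reveal the patterns of the other reserved columns one at a time, and choose their values as follows.

Let $\kappa$ be the dimension of the space of tuples $(\Omega_k)_k$ arising from the current solutions. If $\kappa>0$, the projection of this space onto some subject $k$ has dimension at least $\kappa/K$.

Give the pair $\{i,j\}$ the weight $2^i+2^j$. The *leading pair* of a nonzero skew-symmetric matrix is its nonzero position of greatest weight. By Gaussian elimination, the projection has a basis with distinct leading pairs. These pairs are the edges of a graph $G$ with $v\ge\sqrt{\kappa/K}$ nonisolated vertices.

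Now reveal the next column $l$, and define the disjoint sets
$$
S=\{j:k\in U_{jl}\},\qquad O=\{i:u_k\notin V_{il}\}.
$$
Let $Z=\operatorname{diag}(z^{2^i})$. Set this column equal to $w=Z\sum_{j\in S}e_j$ for subject $k$ and to zero for the others. Since $w$ vanishes on $O$, equation (2) requires $(\Omega_kw)_i=0$ for $i\in O$.

Let $Y$ be the number of $i\in O$ that have a neighbor $j\in S$ in $G$. For the basis matrix $\Omega$ with leading pair $\{i,j\}$, the matrix $z^{-2^i-2^j}Z\Omega Z$ tends to a nonzero multiple of $e_ie_j'-e_je_i'$. Hence $z^{-2^i-2^j}Z\Omega w$ tends to a nonzero multiple of $e_i$. For large $z$ the new equations therefore have rank at least $Y$ on the projection, and $\kappa$ falls by at least $Y$.

Conditionally on the past, each nonisolated vertex contributes to $Y$ with probability at least $q$. As $Y\le v$, it follows that $Y\ge qv/2$ with probability at least $q/2$. In that event $\sqrt\kappa$ falls by at least
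$$
\frac{Y}{2\sqrt\kappa}\ge\frac q{4\sqrt K}.
$$
Call a column a success if this happens or if $\kappa$ is already zero. The number of successes stochastically dominates a binomial variable with parameters $\lfloor\delta d\rfloor-2$ and $q/2$. It is at least $q\delta d/4$ except with probability $e^{-cd}$. By (11), $\kappa$ then reaches zero. A union bound over $l_0,l_1$ proves (i).

*Proof of (ii).* Here (7) gives $m\bar x=(1+2\gamma)d$ for a constant $\gamma>0$. Fix $i,l_0,l_1$, and decouple the subjects with priorities rotating across columns. Let $O_k$ be the set of columns, other than $i,l_0,l_1$, in which subject $k$ receives an equation in row $i$. These sets depend only on the pattern of row $i$. Except with probability $e^{-cd}$, each has at least $(1+\gamma)d$ elements.

For each $k$, greedily match the rows $j\ne i$ to distinct columns $l\in O_k$ with $k\in U_{jl}$. At every step at least $\gamma d$ unused off-diagonal cells are available. So the matching fails with probability at most $d(1-\theta)^{\gamma d}$.

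Before scaling by priorities, put ones in the matched cells and zeros on all other unique paths. The decoupled equations include $H_{k,ij}=0$ for all $k$ and $j\ne i$. The unknowns $H_{k,ii}$ do not occur in the columns used. The same conclusion therefore holds for large finite $z$. A union bound over $i,l_0,l_1$ completes the proof. ∎

**Proof of Theorem 1.** *Part (a).* For given $k,i,j$, each lag column provides separation with probability at least $\theta x_K$, independently. Each off-diagonal cell is shared with probability at least $\pi(1-\theta)^K$. With probability tending to one, separation holds and every row has a shared off-diagonal cell.

Fix $l_0$. If $l_0>d$, let $l_1=l_0$. Otherwise choose $l_1\ne l_0$ such that $(l_0,l_1)$ is shared. Take a test point from Proposition 1. If $l_0\le d$, set cell $(l_0,l_1)$ to one for all subjects; the proposition does not use this column.

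Every row $i$ now has a shared cell with value one outside column $l_0$. Once the off-diagonal entries in row $i$ of all $H_k$ vanish, that cell forces $H_{1,ii}=\dots=H_{K,ii}$. For uncorrelated shocks this proves the rank condition. For correlated shocks, system (2) splits by rows. Each row has only its trivial line of solutions at some point of $\mathcal V_P$, so all rows do at a generic point. Theorem 2 applies.

*Part (c).* Apply Proposition 1 and the separation argument with $\pi=1$, using unique paths for the membership $u_k\in V_{il}$. Deleting common paths shrinks the cell spaces. This strengthens (2), preserves these witnesses to separation, and keeps all test points in $\mathcal V_P$. The shared cells exist by assumption, so the proof of (a) applies to every permitted placement.

*Part (b).* By the law of large numbers, $\dim\mathcal V_P=(\nu+o_P(1))Kdm$. The reduced forms lie in an affine space of dimension
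$$
K\Big(pd^2+\frac{d(d+1)}2\Big)=\dim\mathcal E+(\nu^*+o(1))Kdm.
$$
Outside a proper algebraic subset, $f|_{\Theta_P}$ has locally constant rank. By the constant rank theorem, its local fibers there are manifolds of dimension at least $(\nu-\nu^*-o_P(1))Kdm$.

Almost every $B\in\mathcal V_P$ has $s(B)=\dim\mathcal V_P$. For uncorrelated shocks, Cholesky factorization gives an equivalent model with triangular $\tilde A_k$ and $\tilde D_k=I$. For correlated shocks, take $\tilde A_k=I$. In either case $s(\tilde B)\le(\nu^*+o(1))Kdm$, which is smaller than $s(B)$ with probability tending to one. ∎

**Proof of Theorem 3.** Keep $s$ and $n$ from the proof of Theorem 2. Let $\mathcal Y$ be the set of reduced forms of all models with $s(\tilde B)\le s$. By (5) it is semialgebraic of dimension $n$. Since $f|_{\Theta_P}$ has rank $n$ at regular points, the preimage of a semialgebraic set of smaller dimension is null. So for almost every true model, $\mathcal Y$ is an $n$-dimensional manifold near $f_0=f(B,D)$.

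The exceptional set in Theorem 2 is semialgebraic and null, so its closure is null. Exclude this closure, the irregular points, and the points with a zero or a within-cell equality not imposed by $P$. All these sets are invariant under common row scaling, so we may give the true model unit diagonals.

Choose a small neighborhood $\mathcal U$ of the true model among the unit-diagonal models in $\Theta_P$, avoiding the excluded sets. It has dimension $n$, and by (4) $f$ embeds it with a Lipschitz inverse. Hence $f(\mathcal U)$ is a neighborhood of $f_0$ in $\mathcal Y$.

For a stable Gaussian VAR, $\hat f-f_0=O_P(N^{-1/2})$ (Lütkepohl, 2005). Comparing (3) at the estimate and at the truth gives
$$
\|f(\hat B,\hat D)-\hat f\|_2^2+\lambda_Ns(\hat B)\le\lambda_Ns+O_P(1/N). \tag{12}
$$
Since $N\lambda_N\to\infty$, we have $s(\hat B)\le s$ with probability tending to one. Since $\lambda_N\to0$, we have $f(\hat B,\hat D)\to f_0$ in probability.

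With probability tending to one, the estimate is therefore equivalent to a model in $\mathcal U$. That model has sparsity $s$ and is identified by sparsity, so it equals the estimate up to a common monomial matrix. This proves (a) and gives $s(\hat B)=s$. Now (12) yields $f(\hat B,\hat D)-f_0=O_P(N^{-1/2})$, and the Lipschitz inverse gives (b). ∎
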